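\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the One-Round Optimality\\ of Tidal Water Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dispatchers that see the same server queues tend to overload the same short ones. Tidal Water Filling, a policy of Goren, Vargaftik and Moses, counters this by randomization. Their main result concerns a single round with known queue lengths and arrivals, in which destinations are drawn independently from a common distribution. Among all such distributions, theirs minimizes the expected squared distance from the ideally balanced queues, both when jobs travel separately and when they travel in equal batches. The original proof consists of two Karush--Kuhn--Tucker analyses and a lemma that determines the support of the solution. We prove both cases at once by completing a square. The optimal distribution is itself a water filling, with one batch of water left out, and the only property of water that the argument needs is that a rising surface rises equally over all wet columns. The same proof covers unequal batches that use a common distribution.
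\end{abstract}

\section{Introduction}

A large computing service admits jobs through many dispatchers, each of which must pick servers without consulting the others. If they all see the current queues and all choose the shortest, their jobs pile up in one place. This effect is known as \emph{herding}.

Goren, Vargaftik and Moses~\cite{GVM20} addressed it with \emph{Tidal Water Filling} (TWF). Their benchmark is the vector $Q^*$ of queue lengths that would result if the $a$ jobs of a round were poured over the queues like water. They ask for the probability vector $P$ that, when used independently for every dispatching decision, brings the actual queues closest to $Q^*$ in expected squared distance. Their main result~\cite[Sections~4.1 and~4.2]{GVM20} is a formula for this vector in two settings: the \emph{splittable} case, where each job is routed separately, and the \emph{unsplittable} case, where each dispatcher routes its jobs as one batch and all batches have the same size. The two formulas look different and are derived separately. Each derivation forms a Lagrangian, solves for the probabilities in terms of the multipliers, and looks for the smallest admissible multiplier. The second also guesses the support of the solution and confirms the guess in a lemma.

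In this paper we give one short proof for both cases. It starts from a simpler description of the answer:
\begin{quote}
\emph{With two or more equal batches, pour in all the batches but one, and choose each server in proportion to the water it then holds.}
\end{quote}
Here a job that travels alone counts as a batch. When we complete the square around this vector, the objective splits into two terms, and the vector minimizes each of them separately. There are no multipliers, derivatives or appeals to convex optimization, and the support never has to be searched for.

Theorem~\ref{thm:main} contains this argument. It is stated for arbitrary batch sizes, since they cost nothing extra, and it gives uniqueness when there are at least two batches. Corollaries~\ref{cor:split} and~\ref{cor:unsplit} recover the exact formulas of~\cite{GVM20} in a few lines each. As a supplement, Section~\ref{sec:partial} and the appendix reprove the strong stability result of~\cite{GVM20} for admissible i.i.d.\ traffic with finite variance, again treating the two cases together.

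\subsection{Related Work}

Herding on shared load information was analyzed by Mitzenmacher~\cite{Mit00}. Dahlin~\cite{Dah00} proposed routing at random with probabilities that level the expected queue lengths. This is close to the rule that~\cite{GVM20} calls water filling in expectation and shows to be suboptimal for the objective above.

The closest work is~\cite{GVM20} itself, to which the model, the objective and the optimal formulas are due. The lower water filling on which we rely also appears there, in the unsplittable case, as an auxiliary device for the support lemma. Our step is to treat it as the solution and to expand the objective around it. The same authors later solved the splittable problem for servers of different speeds~\cite{GVM21}. That solution uses the Karush--Kuhn--Tucker (KKT) conditions, an exchange argument and a search over candidate supports. We consider only identical servers.

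Another route is through Euclidean projection onto the probability simplex, to which the problem reduces once the expectation has been expanded. It is well known that this projection subtracts a common threshold from all coordinates and truncates at zero. Wang and Carreira-Perpi\~n\'an~\cite{WC13} prove this from the KKT conditions, Tuenter~\cite{Tue} proves it by exchange and perturbation arguments, and Hazan~\cite[Lemma~14]{Haz06} gives a short verification. We use none of these results, but the principle behind our last step is classical: it is the obtuse-angle criterion for a nearest point. The simplification is that, with the candidate written as a water filling, the criterion can be read off from the definition of water level.

\section{Model}\label{sec:model}

We use the model of~\cite{GVM20}, with $M$ dispatchers and $N$ servers. At the start of round $t$, server $n$ holds $Q_n(t)$ jobs, a nonnegative integer. We write $x^+=\max\{x,0\}$, and use $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. A round has four phases.

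\begin{enumerate}
\item \textbf{Arrivals.} Dispatcher $m$ receives $a^{(m)}(t)$ jobs. The total is $a(t)$.
\item \textbf{Dispatching.} The jobs are sent in nonempty \emph{batches}, each to a single server. In the splittable case every job is a batch. In the unsplittable case the jobs of a dispatcher form one batch. Server $n$ receives $\bar g_n(t)$ jobs in all.
\item \textbf{Departures.} Server $n$ completes up to $s_n(t)$ jobs, so that $Q_n(t+1)=(Q_n(t)+\bar g_n(t)-s_n(t))^+$.
\item \textbf{Communication.} Dispatchers learn queue lengths. Under \emph{complete information} they learn all of them.
\end{enumerate}

Until Section~\ref{sec:partial} we assume complete information, fix one round with $a\ge1$ arrivals, and omit $t$.

\section{Water Levels}\label{sec:water}

Picture the queues as columns of heights $Q_1,\dots,Q_N$. Water at level $\ell$ has volume $\sum_n(\ell-Q_n)^+$. For $\ell\ge\min_nQ_n$ this volume increases continuously and strictly from $0$ to infinity. Hence every volume $x\ge0$ corresponds to exactly one level $\WL(Q,x)\ge\min_nQ_n$.

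We compare the \emph{high tide}, of volume $a$, with a \emph{low tide} of some volume $0\le v<a$. Their depths, and the difference between their levels, are
\[
g_n=(\WL(Q,a)-Q_n)^+,\qquad h_n=(\WL(Q,v)-Q_n)^+,\qquad \delta=\WL(Q,a)-\WL(Q,v)>0 .
\]
Lowering the surface by $\delta$ removes depth $\delta$ from every column, unless the column runs dry first:
\begin{equation}\label{eq:tide}
h_n=(g_n-\delta)^+ .
\end{equation}
The ideally balanced queues are $Q^*=Q+g$. (The vector $g$ is denoted $g^*$ in~\cite{GVM20}.)

\section{Optimality of Tidal Water Filling}\label{sec:opt}

Let the batches have sizes $b_1,\dots,b_k>0$, with sum $a$. Each batch independently draws its server from the same probability vector $P=(p_1,\dots,p_N)$. This produces the random queue lengths $\bar Q=Q+\bar g$, and the objective is
\[
f(P)=\E\norm{Q^*-\bar Q}^2 .
\]
For the volume of the low tide we take
\[
v=\frac1a\sum_{i\ne j}b_ib_j ,
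\]
where the sum is over ordered pairs. If all batches have size $b$, then $v=a-b$, the volume of all batches but one.

\begin{theorem}\label{thm:main}
If $k\ge2$, then $P^*=h/v$ is the unique minimizer of $f$ over probability vectors. More precisely, every probability vector $P$ satisfies
\[
f(P)-f(P^*)\ \ge\ av\norm{P-P^*}^2 .
\]
If $k=1$, the minimizers are the probability vectors supported on the shortest queues.
\end{theorem}

\begin{proof}
Let $X_i$ be the standard basis vector of the server drawn by batch $i$, so that $Q^*-\bar Q=g-\sum_ib_iX_i$. We have $\E X_i=P$ and $\norm{X_i}=1$, and independence gives $\E\ip{X_i}{X_j}=\norm{P}^2$ for $i\ne j$. Therefore
\[
f(P)=\norm{g}^2+\sum_ib_i^2+av\norm{P}^2-2a\ip{g}{P}.
\]
If $k=1$, then $v=0$, and the claim holds because $g_n$ is largest exactly at the shortest queues. Otherwise $\sum_nh_n=v>0$, so $P^*$ is a probability vector. Completing the square, with $vP^*=h$, gives
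\begin{equation}\label{eq:square}
f(P)=c+av\norm{P-P^*}^2-2a\ip{g-h}{P},
\end{equation}
where $c$ does not depend on $P$. By~\eqref{eq:tide}, every entry of $g-h$ is at most $\delta$, and the entries on the support of $P^*$ equal $\delta$. Thus $\ip{g-h}{P}\le\delta=\ip{g-h}{P^*}$, and the claim follows from~\eqref{eq:square}.
\end{proof}

This solves the optimization problem. By~\eqref{eq:tide} the solution is $p_n^*=(g_n-\delta)^+/v$, and the two formulas of~\cite{GVM20} are just two ways of writing $\delta$.

\subsection{The Splittable Case}

Here there are $a$ batches of size one, so $v=a-1$. Let $K$ be the number of servers with $g_n>0$. The number $K\cdot\WL(Q,a)=a+\sum_{n:\,g_n>0}Q_n$ is an integer, so every positive $g_n$ is a multiple of $1/K$, and in particular is at least $1/K$. Lowering the high tide by $1/K$ therefore removes exactly one unit of water. Hence $\delta=1/K$, and we obtain the policy of~\cite[Definition~1]{GVM20}.

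\begin{corollary}[Optimality of splittable TWF]\label{cor:split}
In the splittable case with $a>1$, the unique minimizer of $f$ is
\[
p_n=\max\Big\{0,\ \frac{g_n-1/K}{a-1}\Big\}.
\]
For $a=1$, the minimizers are the distributions on the shortest queues.
\end{corollary}

\subsection{The Unsplittable Case}

As in~\cite{GVM20}, let each dispatcher hold the same number $b\ge1$ of jobs, so that $a=Mb$ and $v=(M-1)b$. For $M>1$, let $\U=\{n: Q_n<\WL(Q,(M-1)b)\}$ be the nonempty set of columns that are wet at low tide. The water between the two tides has volume
\[
b=\sum_n(g_n-h_n)=|\U|\,\delta+\sum_{n\notin\U}g_n .
\]
Solving for $\delta$ gives the policy of~\cite[Definition~2]{GVM20}.

\begin{corollary}[Optimality of unsplittable TWF]\label{cor:unsplit}
In the unsplittable case with $M>1$ dispatchers holding $b\ge1$ jobs each, the unique minimizer of $f$ is
\[
p_n=\max\Big\{0,\ \frac{g_n-\big(b-\sum_{n'\notin\U}g_{n'}\big)/|\U|}{(M-1)b}\Big\}.
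\]
For $M=1$, the minimizers are the distributions on the shortest queues.
\end{corollary}

Theorem~\ref{thm:main} also handles unequal batches. This is consistent with the NP-hardness result of~\cite[Theorem~1]{GVM20}, which allows each dispatcher its own distribution. The reduction given there takes two empty queues. The expected error is then zero exactly when each server almost surely receives $a/2$ jobs. With separate distributions, this can be arranged if and only if the batch sizes split into two sets of equal sum, which is the NP-complete \textsc{Partition} problem~\cite{Karp72}.

\subsection{Low Tide vs High Tide}

The natural first guess, water filling in expectation, is $P=g/a$. There is an intuitive reason why the lower tide is the right one: a batch can collide with the other batches, but not with itself. For equal batches routed by $P^*$, the other batches bring queue $n$ to an expected length of $Q_n+h_n=\max\{Q_n,\WL(Q,v)\}$. The remaining batch uses only servers at which this expected length is smallest. This is an equilibrium condition of the kind introduced by Wardrop~\cite{War52}.

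\T{Example.} Let $Q=(0,1,4)$ and $a=8$. The high tide stands at $13/3$ and covers all three columns, so $g/a=(13,10,1)/24$. The optimal vector depends on how the eight jobs are grouped.
\begin{center}
\begin{tabular}{lccl}
batches & $v$ & $\WL(Q,v)$ & $P^*$\\ \hline
eight of size $1$ & $7$ & $4$ & $(4/7,\ 3/7,\ 0)$\\
two of size $4$ & $4$ & $5/2$ & $(5/8,\ 3/8,\ 0)$\\
sizes $2$ and $6$ & $3$ & $2$ & $(2/3,\ 1/3,\ 0)$
\end{tabular}
\end{center}

\section{Stability under Partial Information}\label{sec:partial}

The protocols of~\cite{GVM20} apply these formulas to local data. Dispatcher $m$ acts as though every dispatcher had received $a^{(m)}(t)$ jobs, and replaces $Q(t)$ by a stored integer array $\tilde Q^{(m)}(t)$. At the end of each round it polls a uniformly random fraction $\eta\in(0,1]$ of the servers, chosen independently of the past and of all arrivals and services, and records their current queue lengths. An entry may also be overwritten by any more recent reading of the same queue. This covers complete information ($\eta=1$) as well as the local and the timestamped variants of TWF.

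We assume that arrivals and services are i.i.d.\ over rounds and independent of the past. Each $a^{(m)}(t)$ has mean $\lambda$, each $s_n(t)$ has mean $\mu$, and all have finite variance. We also assume $\E\norm{Q(0)}^2<\infty$ and $\E D<\infty$, where $D$ is the largest error in any initial array.

\begin{theorem}[Strong stability~\cite{GVM20}]\label{thm:stable}
Under these assumptions, if $M\lambda<N\mu$, then both splittable and unsplittable TWF satisfy
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_n\E\,Q_n(t)<\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:stable}. It uses only the fact that TWF favors the queues that look shorter.

\section{Discussion}

Splittable and unsplittable TWF are a single rule, namely routing in proportion to a low tide. The grouping of jobs into batches affects the optimum only through the volume $v$, and optimality is visible in the identity~\eqref{eq:square}.

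As in~\cite{GVM20}, the optimality concerns one round, a common distribution, independent draws and known arrivals. It does not say that TWF minimizes long-run response time, or that the rule remains optimal when dispatchers work from different estimates of $a$. It would be interesting to know whether the best policy has a similar description when each dispatcher knows only its own arrivals and the law of the others'.

\appendix

\section{Strong Stability}\label{app:stable}

The plan is that of~\cite{GVM20,VKO20,ZSW20}: bound the error of the local arrays, compare the policy with uniform routing, and sum a quadratic drift inequality. We claim no new method here. The proof is included to show that one argument serves both kinds of dispatching.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{The error of an array.} Queue $n$ moves by at most $a(r)+s_n(r)$ during round $r$. For $r<t$, this movement can contribute to the error in $\tilde Q_n^{(m)}(t)$ only if $m$ polled $n$ in none of the rounds $r,\dots,t-1$. That event has probability $(1-\eta)^{t-r}$ and is independent of arrivals and services. Summing over $r$ and adding the initial error gives
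\begin{equation}\label{eq:error}
\E\,\big|Q_n(t)-\tilde Q_n^{(m)}(t)\big|\ \le\ C:=\E D+(M\lambda+\mu)\frac{1-\eta}{\eta}.
\end{equation}

\emph{Comparison with uniform routing.} Let $u=(1/N,\dots,1/N)$. Suppose that dispatcher $m$ has jobs in round $t$, and let $P$ be the vector that it computes from $q=\tilde Q^{(m)}(t)$. We claim that $\ip{q}{P-u}\le0$. This is clear if $P$ is supported on the smallest entries of $q$. Otherwise $P$ is proportional to a water filling of $q$, so $p_n$ is a nonincreasing function of $q_n$, and Chebyshev's sum inequality applies:
\[
2N\ip{q}{P-u}=\sum_{n,n'}(q_n-q_{n'})(p_n-p_{n'})\le0 .
\]
Since every entry of $P-u$ lies in $[-1,1]$, it follows that
\[
\ip{Q(t)}{P}\ \le\ \ip{Q(t)}{u}+\ip{Q(t)-q}{P-u}\ \le\ \frac1N\norm{Q(t)}_1+\norm{Q(t)-q}_1 .
\]
Given the past and the arrivals, the expected vector of jobs sent by $m$ is $a^{(m)}(t)P$, whether or not the jobs are split. The right-hand side above is determined before round $t$, so it is independent of $a^{(m)}(t)$. Multiply by $a^{(m)}(t)$, take expectations, sum over $m$ and apply~\eqref{eq:error}. With $\epsilon=N\mu-M\lambda>0$, this yields
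\begin{equation}\label{eq:drift}
\E\ip{Q(t)}{\bar g(t)-s(t)}\ \le\ \lambda MNC-\frac{\epsilon}{N}\,\E\norm{Q(t)}_1 .
\end{equation}

\emph{The drift.} By the queue dynamics,
\[
\norm{Q(t+1)}^2\le\norm{Q(t)+\bar g(t)-s(t)}^2\le\norm{Q(t)}^2+2\ip{Q(t)}{\bar g(t)-s(t)}+a(t)^2+\norm{s(t)}^2 .
\]
By induction, $\E\norm{Q(t)}^2$ is finite for every $t$. Let $A=\E\big[a(0)^2+\norm{s(0)}^2\big]$. Taking expectations, applying~\eqref{eq:drift} and summing over $t<T$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{Q(t)}_1\ \le\ \frac{N}{2\epsilon}\Big(A+2\lambda MNC+\frac{\E\norm{Q(0)}^2}{T}\Big),
\]
which is bounded in $T$.
\end{proof}

\end{document}
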